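# Optimal quantum query complexity of finding and reading out a negative curvature direction

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the quantum query complexity of finding a negative curvature direction of a Hessian stored in the Kerenidis–Prakash data structure. Let $F$ be the Frobenius norm of the Hessian, $\alpha$ the curvature threshold and $\epsilon$ the tolerance. Producing the direction as a quantum state takes $\tilde\Theta(F^2/(\alpha\epsilon))$ queries. Producing it classically, as a linear combination of columns, takes $\tilde\Theta(F^3/(\alpha^2\epsilon))$ queries. Neither result assumes anything about the rank or the eigenvalue gaps.

Zhang, Hsieh, Liu and Tao assumed a separated spectrum, and obtained $\tilde O(F^5/(\alpha^4\epsilon))$ for the first task and a bound quasi-polynomial in the rank for the second. Under their assumption, we reduce the cost of the first task further to $\tilde O(F/\epsilon+F^2/\alpha^2)$. Our main lower bound comes from a compressed oracle that draws fresh columns from a posterior predictive distribution.

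## 1 Introduction

A second-order optimization method leaves a saddle point by moving along a direction in which the Hessian is negative. Finding this direction is often the most expensive part of an iteration. Zhang, Hsieh, Liu and Tao [1] studied the task for a Hessian held in quantum-accessible memory, in the following form.

**Negative Curvature Finding (NCF) problem:** *The input is a symmetric matrix $H\in\mathbb R^{d\times d}$ and numbers $0<\epsilon<\alpha$. Return a unit vector $u$ with*
$$u^THu\le-\alpha+\epsilon,$$
*or correctly declare that $\lambda_{\min}(H)\ge-\alpha$.*

Write $F=\|H\|_F$ and $r=\operatorname{rank}H$. The main theorem of [1] assumes that the absolute values of the nonzero eigenvalues are $\epsilon$-separated. It returns the state $|u\rangle$ with $\tilde O(F^5/(\alpha^4\epsilon))$ queries, where we have restored the dependence on $\alpha$ from its proof. A second algorithm in [1] expresses $u$ as a combination of columns of $H$, at a cost that includes the factor $r^{2\log(4rF/\epsilon)}$. We ask for the optimal cost of both tasks.

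### 1.1 Related work

**State generation:** Ground-state preparation [3,4], started from the state $|H\rangle$ used in [1], gives $\tilde O(F^2/(\alpha\epsilon))$ queries. This is the best earlier bound that we know. Recent work sharpens the logarithmic factors for such problems [5,6].

**Lower bounds:** Ground-energy estimation has matching lower bounds for black-box unitaries [7]. They do not carry over to a data structure whose entries and norms can be read directly. In that stronger model, Chakrabarti et al. [8] prove quantum lower bounds linear in $F/\|H\|$ for several sampling tasks. For entry queries, Chen, Gilyén and de Wolf [9] prove an $\Omega(d)$ bound for the top eigenvalue, and an $\tilde\Omega(d^{3/2})$ bound for writing down the top eigenvector.

**Classical output:** The authors of [1] later gave a read-out protocol whose cost depends on the rank and the condition number [10]. The algorithm of [9] writes down a top eigenvector in time $d^{3/2+o(1)}$ at constant gap and accuracy.

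Classical algorithms with length-squared sampling also avoid polynomial dependence on $d$. They estimate all eigenvalues from $\tilde O(F^4/\epsilon^4)$ entries [11]. They obtain eigenvectors as column combinations from a principal submatrix of side $\tilde O(F^4/\epsilon^4)$, or $\tilde O(F^2/\epsilon^2)$ for the eigenvalue of largest modulus [12].

### 1.2 Our contribution

Algorithms must succeed with probability at least $2/3$. The letters $c,C$ denote positive absolute constants.

**Negative Curvature Finding:** We begin with the upper bounds.

**Theorem 1.** *The NCF problem can be solved, with a quantum state as output, using $\tilde O(F^2/(\alpha\epsilon))$ queries. If the absolute values of the nonzero eigenvalues are $\epsilon$-separated, then $\tilde O(F/\epsilon+F^2/\alpha^2)$ queries suffice.*

The first bound is the known one, which we need as a subroutine. The second improves it in the setting of [1], using the variable-time amplification idea of Ambainis [13]. Our principal result is that the first bound is optimal in general.

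**Theorem 2.** *Let $0<\epsilon<\alpha\le F/C$. Every quantum algorithm that solves the NCF problem for all $H$ with $\|H\|_F\le F$ makes*
$$\Omega\!\left(\frac{F^2}{\alpha\epsilon\,\log^{17}(F/\alpha)}\right)$$
*queries. This holds even if it can read any cell of the data structure in superposition, and only has to say which of the two answers it would give.*

The proof builds on Zhandry's compressed oracle [14] and its version for product distributions [15]. Letting the compression depend on the rest of the database is an idea from Carolan's permutation oracle [16]. We compress against a posterior predictive distribution and bound the error by a posterior variance. The hard instances use moment matching, familiar from spectrum estimation [17], and entries of fixed magnitude, as in [8].

**Classical Read-out:** A *column sum* is an explicit list of indices and coefficients representing $x=\sum_l c_l|h_{i_l}\rangle$, where $|h_i\rangle$ is the normalized $i$-th column of $H$. This is the output format of [1]. It solves the NCF problem if $x/\|x\|$ does.

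**Theorem 3.** *The NCF problem can be solved with $\tilde O(F^3/(\alpha^2\epsilon))$ queries by an algorithm that outputs a column sum of $\tilde O(F^2/(\alpha\epsilon))$ terms.*

**Theorem 4.** *Let $\epsilon\le c\alpha$ and $\alpha\le F/C$. Every quantum algorithm that solves the NCF problem by a column sum, for all $H$ with $\|H\|_F\le F$, makes $\Omega(F^3/(\alpha^2\epsilon))$ queries.*

Theorem 3 uses length-squared sampling [18] and the power method with unbiased tomography of [9]. We add a regularized coordinate system, which removes the dimension and the condition number. We also refine the vector over a sequence of energy scales, which makes the cost linear in $1/\epsilon$ without a gap.

Section 2 fixes the model and the tools. Section 3 proves Theorems 1 and 2, and Section 4 proves Theorems 3 and 4. Section 5 concludes, and the appendices contain two deferred proofs.

## 2 Preliminary

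### 2.1 Notations and definitions

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The eigenvalues of $H$ are $\lambda_j$ and its columns are $h_i$. We assume that $F$ is known and that $\alpha\le F$, since otherwise the problem is trivial. The notation $\tilde O$ hides powers of $\log(dF/(\epsilon p))$, where $p$ is the failure probability.

**Definition 1.** A list of numbers is *$\epsilon$-separated* if any two of its members differ by more than $\epsilon$.

**Definition 2.** A circuit *block-encodes* a matrix $A$ if its block on the all-zero value of a flag register is $A$. It *prepares* a vector $y$, with $\|y\|\le1$, if the zero-flag part of its output on $|0\rangle$ is $y$.

The *weight* of a column sum is $\sum_l|c_l|$.

### 2.2 Techniques

#### 2.2.1 Quantum oracle models

The data structure of [2] stores the signs and squares of the entries, together with partial sums of the squares. It implements
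$$U_H:|i\rangle|0\rangle\mapsto|i\rangle|h_i\rangle,\qquad V_H:|0\rangle|j\rangle\mapsto\frac1F\sum_i\|h_i\|\,|i\rangle|j\rangle .$$
Together these prepare $|H\rangle=F^{-1}\sum_{ij}H_{ij}|i\rangle|j\rangle$, and $U_H^\dagger V_H$ block-encodes $H/F$ up to a swap of registers.

Our algorithms use only controlled calls to these oracles and their inverses. Their running times exceed their query counts by polylogarithmic factors, provided intermediate lists are kept in quantum-accessible memory.

Our lower bounds also allow coherent reads of the cells. All magnitudes $|H_{ij}|$ in each hard family are fixed. Hence $V_H$ is fixed, $U_H$ is a fixed unitary followed by the phase $\operatorname{sgn}H_{ij}$, and each cell depends on at most one sign. Every query can therefore be simulated by one coherent query to an entry.

#### 2.2.2 Quantum singular value transformation

Suppose $A$ is block-encoded and $P$ is a real even or odd polynomial bounded by $1$ on $[-1,1]$. Then the singular value transform of $A$ by $P$ can be block-encoded with $O(\deg P)$ calls [3]. Block-encodings can also be multiplied, and combined linearly with coefficients of total absolute value at most one. Standard polynomial approximations [3] give the following operations.

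- **(F1)** For $-F\le s<t\le4F$ there is a *filter* $f=f[s,t]:[-F,F]\to[0,1]$ that equals $1$ up to $s$ and $0$ from $t$ on. Both $f(H)$ and $I-f(H)$ can be block-encoded with $\tilde O(F/(t-s))$ queries. To obtain it, apply the square of the even rectangle polynomial to $(H+FI)/(6F)$. We call $t-s$ the *width*.
- **(F2)** On eigenvalues of modulus at least $\mu$, the matrix $\mu H^{-1}/2$ can be block-encoded with $\tilde O(F/\mu)$ queries.
- **(F3)** Given a column sum $x$ of weight $\omega$ with $\|x\|\le2$, we can prepare $x/4$ with $\tilde O(1+\omega)$ queries. A linear combination prepares $x/\omega$ with one query, and uniform amplification rescales it.
- **(F4)** Given a block-encoding of $Z/F$ and $0<\mu\le F$, we can block-encode $\mu Z^T(ZZ^T+\mu^2I)^{-1}$ with $\tilde O(F/\mu)$ calls. Indeed, for $\nu=\mu/F$ the odd function $\nu t/(t^2+\nu^2)$ is bounded by $1/2$ on the reals. It is also analytic and bounded for $|\operatorname{Im}t|\le\nu/2$, so a Chebyshev truncation of degree $\tilde O(1/\nu)$ suffices.

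These operations reach error $\zeta$ at a cost polylogarithmic in $1/\zeta$. We take $\zeta$ to be a sufficiently small inverse polynomial and treat them as exact. Output states are correct up to the resulting inverse-polynomial trace distance.

#### 2.2.3 Concentration inequalities

**Matrix Bernstein inequality** [19]. Let $X_l$ be independent $m\times m$ matrices with $0\preceq X_l\preceq RI$ and $\sum_l\mathbb EX_l\preceq2I$. For $0<t\le1$,
$$\Pr\Big[\big\|\textstyle\sum_l(X_l-\mathbb EX_l)\big\|>t\Big]\le2m\,e^{-t^2/(5R)}.\tag{1}$$

**Bakry–Émery criterion** [20, Section 4.4]. With the Frobenius metric, $SO(n)$ has Ricci curvature $(n-2)/4$. Let $\pi$ have density proportional to $e^V$ with respect to Haar measure. If $\operatorname{Hess}V\preceq((n-2)/4-\kappa)I$ with $\kappa>0$, then every smooth $\Phi$ satisfies $\operatorname{Var}_\pi\Phi\le\kappa^{-1}\mathbb E_\pi\|\nabla\Phi\|^2$.

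## 3 Quantum Negative Curvature Finding

### 3.1 Challenges

For the algorithm, the difficulty is that the target may have amplitude only $\alpha/F$ in $|H\rangle$, while a sharp filter costs $F/\epsilon$. To avoid multiplying these costs on a separated spectrum, we interleave amplification with filters of decreasing width.

For the lower bound, the stored norms reveal any large entry, so the signal must be spread over the whole matrix. Its columns then become dependent, and the usual compressed oracle no longer describes them directly. We show that they can nevertheless be generated one at a time, conditionally on the columns already recorded. We then choose two spectra for which these conditional distributions almost agree.

### 3.2 Target State Generating

Put $J=\lceil\log_3(4F/\alpha)\rceil$ and $\rho=(10J)^{-1/2}$. Choose widths $\gamma_0,\dots,\gamma_J\in[\epsilon/2,\alpha]$ such that
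$$\sum_{j:\ -\alpha+\epsilon/2<\lambda_j<-\alpha+\gamma_k}\lambda_j^2\le9^{-k}F^2.\tag{2}$$
Let $f_k=f[-\alpha,-\alpha+\gamma_k]$ and $f_*=f[-\alpha+\epsilon/2,-\alpha+\epsilon]$. Filters act on the first register of $|H\rangle$.

**Algorithm 1: Target State Generating**

1. Let $\mathcal A_0$ prepare $\rho f_0(H)|H\rangle$. For $k\ge1$, let $\mathcal A_k$ be one round of amplitude amplification of $\mathcal A_{k-1}$, followed by $f_k(H)$.
2. For each $k\le J$, repeat $\lceil\rho^{-2}\ln(1/p)\rceil$ times: run $\mathcal A_k$, apply $f_*(H)$, and measure the flags.
3. At the first all-zero outcome, measure the second register. Return the result $i$ and the state of the first register.
4. If there is no such outcome, declare that $\lambda_{\min}\ge-\alpha$.

**Lemma 1.** *Algorithm 1 uses $\tilde O(\sum_k3^{J-k}F/\gamma_k)$ queries. If $\lambda_{\min}\le-\alpha$, it returns a state with probability at least $1-p$.*

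*Conditioned on returning at level $k$, the index $i$ has probability proportional to $\|\phi(H)h_i\|^2$, and the state is proportional to $\phi(H)h_i$. Here $\phi=f_*f_0\cdots f_k$ equals $1$ up to $-\alpha$ and $0$ from $-\alpha+\epsilon$ on.*

*Proof.* One round of amplification uses three calls and replaces a prepared vector $\psi$ by $(3-4\|\psi\|^2)\psi$. Thus $\mathcal A_k$ prepares
$$\psi_k=c_k(f_0\cdots f_k)(H)|H\rangle,\qquad |c_k|\le3^k\rho .$$
This gives the cost and the description of the output. By (2), the part of $\psi_k$ on eigenvalues above $-\alpha+\epsilon/2$ has norm at most $\rho$.

Suppose that $\lambda_{\min}\le-\alpha$ and that the remaining part has norm less than $\rho$ for every $k$. Then $\|\psi_k\|^2\le2\rho^2$, so
$$c_J\ge3^J\rho(1-8\rho^2/3)^J\ge3^J\rho/2 .$$
The part of $\psi_J$ on the lowest eigenvalue then has norm at least $c_J\alpha/F\ge2\rho$, a contradiction. Hence, at some level, each trial succeeds with probability at least $\rho^2$. ∎

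*Proof of Theorem 1.* A returned state is supported on eigenvalues below $-\alpha+\epsilon$, so it is a valid answer. The choice $\gamma_k=\epsilon/2$ always satisfies (2) and gives the first bound.

For a separated spectrum, take
$$\gamma_k=\max\Big\{\frac\epsilon2,\ \min\Big\{\alpha,\ \frac{9^{-k}\epsilon F^2}{3\alpha^2}\Big\}\Big\}.$$
If $\gamma_k>\epsilon/2$, the sum in (2) has at most $1+\gamma_k/\epsilon\le3\gamma_k/\epsilon$ terms, each at most $\alpha^2$. So (2) holds. Finally,
$$\sum_k3^{J-k}\frac F{\gamma_k}\le\sum_k3^{J-k}\Big(\frac F\alpha+\frac{3\cdot9^k\alpha^2}{\epsilon F}\Big)=O\Big(\frac{F^2}{\alpha^2}+\frac F\epsilon\Big).\qquad∎$$

If also $\|H\|=O(\alpha)$, separation forces $F^2=O(\alpha^3/\epsilon)$. The total cost is then $\tilde O(F/\epsilon)$, which is the cost of a single singular value estimation in [1].

### 3.3 Two Indistinguishable Spectra

Let $n$ be sufficiently large, $K=\lceil\log_2n\rceil$ and $0<\beta\le1/(2K)$. In *case* $b\in\{0,1\}$, put
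$$\beta_a=\beta\cos^2\frac{\pi(2a+1-b)}{2K},\qquad\theta_a=\frac{\beta_a}{1-\beta_a},\qquad a=1,\dots,K.$$
A trigonometric polynomial of degree less than $K$ has the same average over any $K$ equally spaced points of the circle. Therefore
$$\sum_a\beta_a^k\ \text{ is the same in both cases for every }k<K.\tag{3}$$
On the other hand, $\max_a\theta_a$ is larger in case 1 than in case 0 by at least $\beta\sin^2(\pi/2K)\ge\beta/K^2$.

Draw a Haar-random $g\in SO(n)$, with first columns $u_1,\dots,u_K$, and set
$$\Delta=\sum_a\theta_au_au_a^T.$$
Let $p_g$ be the density of $\mathcal N(0,I+\Delta)$. The input consists of $N$ columns $x_1,\dots,x_N$, drawn independently from $p_g$.

For a *column query*, the space of the algorithm splits as $\mathcal H=\bigoplus_j\mathcal H_j$. The query acts on $\mathcal H_j$ by an arbitrary measurable unitary $W_j(x_j)$. In particular, it may reveal a whole column.

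A *database* is an element $D\in(\mathbb R^n\cup\{\bot\})^N$. Define
$$M(D)=\sum_{j:D_j\ne\bot}D_jD_j^T,\qquad\pi_D(g)\propto\prod_{j:D_j\ne\bot}p_g(D_j),\qquad q_D=\int p_g\,\pi_D(g)\,dg .$$
Thus $\pi_D$ is the posterior density with respect to Haar measure, and $q_D$ is the predictive density of a new column. Call $D$ *good* if $\|M(D)\|\le n/(100\beta)$, and *bad* otherwise. The following estimates are proved in Appendix A.

**Lemma 2.** *Let $\delta=CK^2\beta/n$. For every good $D$:*

1. *In either case, $\operatorname{Var}_{g\sim\pi_D}\big(\int fp_g\big)\le\delta^2\int|f|^2q_D$ for all $f\in L^2(q_D)$.*
2. *The predictive densities of the two cases satisfy $\big\|\sqrt{q_D^0}-\sqrt{q_D^1}\big\|_{L^2}\le\delta$.*

**Lemma 3.** *If an algorithm makes $T\le cn/(K^2\beta)$ column queries, its acceptance probabilities in the two cases differ by at most $1/10$.*

*Proof.* Let $\mathcal D=(\mathbb C|\bot\rangle\oplus L^2(\mathbb R^n))^{\otimes N}$, viewed as a space of functions of $D$. Put $W=\bigoplus_jW_j(D_j)$, with $W_j(\bot)=I$. For a unit vector $\varphi\in L^2(\mathbb R^n)$, the reflection
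$$\mathsf S(\varphi)=I-(|\bot\rangle-\varphi)(|\bot\rangle-\varphi)^\dagger$$
exchanges $|\bot\rangle$ and $\varphi$. It satisfies $\|\mathsf S(\varphi)-\mathsf S(\varphi')\|\le2\sqrt2\|\varphi-\varphi'\|$.

We compare two runs of the algorithm.

The *exact run* takes place in $\mathcal H\otimes L^2(SO(n))\otimes\mathcal D$. Purify the input by the function $\prod_j\sqrt{p_g(x_j)}$, so that a query is $W$. Now conjugate by $\mathsf S(\sqrt{p_g})^{\otimes N}$, which does not act on $\mathcal H$. The initial state becomes $|0\rangle\otimes1\otimes|\bot\rangle^{\otimes N}$, and a query becomes $SWS$. On $\mathcal H_j$, the operator $S$ applies $\mathsf S(\sqrt{p_g})$ to register $j$.

The *predictive run* takes place in $\mathcal H\otimes\mathcal D$. It starts from $|0\rangle\otimes|\bot\rangle^{\otimes N}$, and a query is $\tilde SW\tilde S$. On $\mathcal H_j$, the operator $\tilde S$ applies $\mathsf S(\sqrt{q_{D\setminus j}})$ to register $j$, where $D\setminus j$ is $D$ with entry $j$ erased. This is unitary, because it is controlled only by the other registers.

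*Step 1: the predictive run stays on good databases.* Fix a unit vector $v$ and let $w$ be multiplication by $\exp(v^TM(D)v/16)$. It commutes with $W$ and with the gates of the algorithm. It is a product of factors $w_j\ge1$, one for each register.

Every predictive density $q$ is a mixture of centered Gaussians with covariance at most $2I$. Hence $\int e^{(v^Tx)^2/8}q(x)\,dx\le\sqrt2$. With $\chi=|\bot\rangle-\sqrt q$, this gives
$$\|w\tilde Sw^{-1}\|\le\sup_q\big(1+\|w_j\chi\|\,\|w_j^{-1}\chi\|\big)\le1+\sqrt{2(1+\sqrt2)}<4 .$$
So every intermediate state $\Psi$ satisfies $\|w\Psi\|\le16^T$.

Take a $1/4$-net of the sphere with at most $9^n$ points. If $D$ is bad, some $v$ in the net has $v^TM(D)v>n/(200\beta)$. The squared norm of $\Psi$ on bad databases is therefore at most
$$9^n\,256^T\,e^{-n/(1600\beta)}\le\delta^2 .$$
The last inequality holds for large $n$, since $n+T=o(n/\beta)$. If $D\setminus j$ is bad, then so is $D$. Thus the part of $\Psi$ on which the control $D\setminus j$ is bad also has norm at most $\delta$.

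*Step 2: the two runs are close.* Let $\mathcal R$ be the isometry that adjoins the register $g$ by multiplying with $\sqrt{\pi_D(g)}$. It maps one initial state to the other, and it commutes with $W$ and with the gates of the algorithm.

Fix $j$ and a good value of $D\setminus j$, with posterior $\pi$ and predictive density $q$. By Bayes' rule, on register $j$,
$$\mathcal R|\bot\rangle=\sqrt\pi\,|\bot\rangle,\qquad\mathcal Rh=\sqrt\pi\,\sqrt{p_g/q}\;h\quad(h\in L^2(\mathbb R^n)).$$
In particular, $\mathcal R\sqrt q=\sqrt\pi\sqrt{p_g}$. So $S\mathcal R=\mathcal R\tilde S$ on the span of $|\bot\rangle$ and $\sqrt q$.

For $h\perp\sqrt q$ we have $\tilde Sh=h$. Putting $f=h/\sqrt q$, we obtain
$$(S\mathcal R-\mathcal R\tilde S)h=\sqrt{\pi(g)}\,\Big(\int fp_g\Big)\big(|\bot\rangle-\sqrt{p_g}\big).$$
Moreover, $\mathbb E_\pi\int fp_g=\int fq=0$ and $\int|f|^2q=\|h\|^2$. By Lemma 2(1), the displayed vector has norm at most $\sqrt2\delta\|h\|$.

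Now telescope over the $2T$ reflections, evaluating each error on a state of the predictive run. By Step 1, bad controls contribute at most $2\delta$ each time. The final exact state is thus within $O(T\delta)$ of the image under $\mathcal R$ of the final predictive state.

*Step 3: the two cases are close.* By Lemma 2(2), the operators $\tilde S$ of the two cases differ by at most $2\sqrt2\delta$ wherever the control is good. The same telescoping shows that the two predictive runs end within $O(T\delta)$ of each other. So the true acceptance probabilities differ by $O(T\delta)$, which is at most $1/10$ for small $c$. ∎

### 3.4 Query Lower Bound

Taking signs turns Lemma 3 into a statement about matrices with fixed magnitudes.

**Theorem 5.** *Let $n$ be sufficiently large, $K=\lceil\log_2n\rceil$, $0<\eta\le1/(32K^3)$ and $N=\lceil CnK/\eta^2\rceil$. There is $\sigma\in[1,\sqrt2]$ such that, for $B\in\{\pm1\}^{n\times N}$, distinguishing*
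$$\|B\|\le\sigma\sqrt N\qquad\text{from}\qquad\|B\|\ge(1+\eta)\sigma\sqrt N$$
*requires $\Omega(n/(K^4\eta))$ quantum queries, even if each query returns a whole column.*

*Proof.* Take $\beta=16K^2\eta$ and let the columns of $B$ be $\operatorname{sgn}(x_j)$. A column query to $B$ is then a column query to the Gaussian input.

Given $g$, write $\Sigma=I+\Delta$. By the Gaussian arcsine identity, a column of $B$ has second-moment matrix $G$ with
$$G_{ik}=\frac2\pi\arcsin\frac{\Sigma_{ik}}{\sqrt{\Sigma_{ii}\Sigma_{kk}}}.$$
With probability $1-o(1)$, all coordinates of all $u_a$ are $O(\sqrt{K/n})$. The entries of $\Delta$ are then bounded by $\zeta=O(\beta K^2/n)$. So $G_{ik}=\frac2\pi\Delta_{ik}+O(\zeta^2)$ for $i\ne k$, while $G_{ii}=1$. Consequently,
$$\|G-I-\tfrac2\pi\Delta\|=O(\zeta+n\zeta^2)=o(\eta).$$
By (1) with $R=n/N$, also $\|BB^T/N-G\|\le\eta$ with probability $1-o(1)$. On these events,
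$$\big|\,\|B\|^2/N-1-\tfrac2\pi\max_a\theta_a\big|\le2\eta .$$

Define $\sigma^2=1+\frac2\pi\max_a\theta_a+2\eta$, using the values of case 0. Then $\|B\|^2/N\le\sigma^2$ in case 0. In case 1 the maximum is larger by at least $16\eta$, so
$$\|B\|^2/N\ge\sigma^2+6\eta\ge\sigma^2(1+\eta)^2.$$
A successful algorithm therefore separates the cases with advantage $1/3-o(1)$, and Lemma 3 gives the bound. ∎

*Proof of Theorem 2.* Let
$$A_B=\frac1{\sqrt N}\begin{pmatrix}0&B\\B^T&0\end{pmatrix},\qquad\|A_B\|_F^2=2n,\qquad\lambda_{\min}(A_B)=-\frac{\|B\|}{\sqrt N}.$$
An NCF algorithm distinguishes $\lambda_{\min}<-\alpha$ from $\lambda_{\min}>-\alpha+\epsilon$, because only one kind of answer is valid in each situation. Put $\ell=\log(F/\alpha)$.

First suppose that $\epsilon\le c\alpha/\ell^3$. Take
$$n=\Big\lfloor\frac{F^2}{2\alpha^2}\Big\rfloor,\qquad\eta=\frac{6\epsilon}\alpha,\qquad H=\frac{\alpha-2\epsilon}\sigma A_B .$$
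Then $\|H\|_F\le F$. The two alternatives of Theorem 5 give $\lambda_{\min}\ge-\alpha+2\epsilon$ and $\lambda_{\min}\le-(\alpha-2\epsilon)(1+\eta)<-\alpha$. By Section 2.2.1, the algorithm needs $\Omega(F^2/(\alpha\epsilon\ell^4))$ queries.

Otherwise, take
$$n=\Big\lfloor\frac{cF^2}{\alpha^2\ell^{13}}\Big\rfloor,\qquad\eta=\frac1{32K^3},\qquad H=\frac{2\alpha}\eta(\sigma I+A_B).$$
Now $\|H\|_F^2=O(\alpha^2N/\eta^2)=O(\alpha^2nK^{13})$, which is at most $F^2$ for small $c$. The two alternatives give $\lambda_{\min}\ge0$ and $\lambda_{\min}\le-2\alpha$. The lower bound is $\Omega(n/K)=\Omega(F^2/(\alpha^2\ell^{14}))$. Since $\alpha/\epsilon=O(\ell^3)$ in this range, the theorem follows. ∎

In the first range, the hard matrices have rank at most $F^2/\alpha^2$ and norm $O(\alpha)$. The low-rank and smoothness assumptions of [1] therefore do not remove the difficulty.

## 4 State Read-out

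We first show how to apply a filter to a column sum and recover the result as a new column sum. We then use this operation polylogarithmically many times.

### 4.1 Column Selection

Fix $0<\mu\le F$ and $0<\delta\le1$, where $\delta$ now denotes an accuracy parameter. Let $s$ be the least power of two exceeding $CF^2\log(2d/p)/(\mu\delta)^2$. Using $V_H$, draw indices $i_1,\dots,i_s$ independently with probabilities $\|h_i\|^2/F^2$. Put
$$Z=\frac F{\sqrt s}\big(|h_{i_1}\rangle,\dots,|h_{i_s}\rangle\big),\qquad Q=H^2+\mu^2I,\qquad\tilde Q=ZZ^T+\mu^2I .$$
Mapping $|l\rangle|0\rangle$ to $|l\rangle|h_{i_l}\rangle$ and projecting the first register onto the uniform state block-encodes $Z/F$.

**Lemma 4.** *With probability at least $1-p/2$, we have $\tilde Q\preceq2Q$ and $\mu^2\|\tilde Q^{-1}-Q^{-1}\|\le\delta/8$.*

*Proof.* We have $\mathbb EZZ^T=H^2$. The matrix $Q^{-1/2}ZZ^TQ^{-1/2}$ is a sum of $s$ independent positive semidefinite terms of norm at most $F^2/(s\mu^2)$. By (1), with the stated probability,
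$$\|Q^{-1/2}\tilde QQ^{-1/2}-I\|\le\delta/16 .$$
This gives the first claim. Inverting gives $\|Q^{1/2}\tilde Q^{-1}Q^{1/2}-I\|\le\delta/8$, and the second claim follows from $\|\mu Q^{-1/2}\|\le1$. ∎

### 4.2 Coordinates Estimation

We need a tomography procedure whose error is spread evenly over all directions. Procedures of this kind appear in [9]. Appendix B proves the elementary version used here.

**Lemma 5.** *From $m$ controlled uses of a circuit preparing $y\in\mathbb R^s$, one can obtain a classical vector $\hat y$ with $\mathbb E(\hat y-y)(\hat y-y)^T\preceq(2/m)I$.*

**Lemma 6.** *Let $x$ be a column sum of weight $\omega$ with $\|x\|\le2$. Let $\phi$ be $f$ or $1-f$ for a filter $f$ of width $\gamma$, and suppose that $\phi$ vanishes on $(-\mu,\mu)$. Put $w=\phi(H)x$ and fix any unit vector $v$. Using*
$$\tilde O\Big(\frac{F^2}{p\mu^2\delta^2}\Big(\omega+\frac F\gamma+\frac F\mu\Big)\Big)$$
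*queries, and without knowing $v$, one can compute a column sum $\hat w$ of $s$ terms. With probability at least $1-p$, it has weight at most $3F/\mu$ and satisfies*
$$\|\hat w-w\|\le\delta,\qquad|v^T(\hat w-w)|\le\delta\|w\|+\delta\,\frac{\|Hv\|+\mu}F .\tag{4}$$

*Proof.* Sample $Z$ and assume the conclusion of Lemma 4. The vector $w$ is supported on eigenvalues of modulus at least $\mu$, so we may define
$$z=(I+\mu^2H^{-2})w,\qquad y=\mu Z^T\tilde Q^{-1}z .$$
Then $\|z\|\le2\|w\|$ and $\|y\|\le\|z\|/2\le2$. Since $Zy/\mu=(I-\mu^2\tilde Q^{-1})z$ and $w=(I-\mu^2Q^{-1})z$,
$$\|Zy/\mu-w\|\le\delta\|w\|/4\le\delta/2.\tag{5}$$

Applying (F3), (F1), (F2) and (F4) in turn prepares $x/4$, $w/4$, $z/20$ and $y/20$. The costs add up to $\tilde O(\omega+F/\gamma+F/\mu)$.

Apply Lemma 5 with $m=\lceil4800s/p\rceil$ and multiply the result by $20$. The error $e=\hat y-y$ satisfies $\mathbb Eee^T\preceq\frac p{6s}I$. Since $\|Z\|_F=F$, Markov's inequality shows that with probability at least $1-p/2$,
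$$\|e\|\le1,\qquad\|Ze\|\le F/\sqrt s,\qquad|v^TZe|\le\|Z^Tv\|/\sqrt s .$$

Return $\hat w=Z\hat y/\mu$. Its weight is $F\|\hat y\|_1/(\mu\sqrt s)\le3F/\mu$. Finally, $s^{-1/2}\le\mu\delta/(2F)$ and $\|Z^Tv\|^2\le2v^TQv\le2(\|Hv\|+\mu)^2$. Together with (5), these bounds give (4). ∎

### 4.3 Error analysis and time complexity

The algorithm first raises the overlap with the lowest eigenvalues to a constant. It then removes errors one energy scale at a time. At distance $\gamma$ from the bottom of the spectrum, an error of norm about $\sqrt{\epsilon/\gamma}$ is tolerable. The expensive narrow filters therefore need only coarse tomography.

Put $\xi=c\epsilon/\log^3(2F/\epsilon)$.

**Algorithm 2: Classical Negative Curvature Finding**

1. **Locate.** Run Algorithm 1 with threshold $\alpha$ and tolerance $\xi$. If it returns no state, declare that $\lambda_{\min}\ge-\alpha$. Otherwise, bisect the grid $\alpha+\xi\mathbb Z_{\ge0}$ to find a threshold $a$ that returns a state while $a+\xi$ does not. Thresholds above $F$ count as returning none.
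2. **Seed.** Run Algorithm 1 with threshold $a-\xi$ and tolerance $\xi$. Set $x=|h_i\rangle$ for the returned index $i$.
3. **Grow.** For $t=0,\dots,t^*=\lceil\log_2(20F/a)\rceil$:
   - Let $f_t=f[-a+(t+2)\xi,\,-a+(t+3)\xi]$ and $w_t=f_t(H)x$.
   - Estimate $\|w_t\|$ to within $1/64$ by preparing $w_t/4$ and measuring the flag. If the estimate is at least $7/64$, go to Step 4.
   - Otherwise, apply Lemma 6 with $\mu=a/2$ and $\delta=1/100$, and set $x=4\hat w_t$.
4. **Refine.** Let $\gamma_1<\dots<\gamma_{k^*}$ be the numbers $2^ja$, with $j\in\mathbb Z\setminus\{-1,0\}$, that lie in $[(t^*+3)\xi,2F]$. Put $g_k=f[-a+\gamma_k,-a+2\gamma_k]$ and $\delta_k=\frac1{100}\sqrt{\gamma_1/\gamma_k}$. For $k=1,\dots,k^*$, apply Lemma 6 with accuracy $\delta_k$ as follows.
   - If $\gamma_k\le a/4$, replace $x$ by the estimate of $g_k(H)x$, with $\mu=a/2$.
   - If $\gamma_k\ge2a$, subtract from $x$ the estimate of $(1-g_k)(H)x$, with $\mu=\gamma_k/2$.
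5. Return $x$.

*Proof of Theorem 3.* There are $O(\log(F/\xi))$ subroutine calls. Choose an inverse-logarithmic $p$ so that all of them succeed with probability at least $0.9$, and assume that they do. For small $c$ we have $(t^*+3)\xi\le a/4$, so every function passed to Lemma 6 vanishes on the required interval.

*Location and seed.* By Lemma 1, Step 1 gives $\alpha\le a\le F$ and $|\lambda_{\min}+a|\le\xi$. The function $\phi$ arising in Step 2 thus has $\|\phi(H)H\|_F\ge a/2$. The probability of returning an index with $\|\phi(H)|h_i\rangle\|<a/(20F)$ is at most
$$\frac{\sum_i\|h_i\|^2a^2/(400F^2)}{a^2/4}=\frac1{100}.$$
Assume that this does not happen. Since $0\le\phi\le f_0$, we have $\|w_0\|\ge a/(20F)$.

*Growth.* Suppose that $\|w_t\|\ge a/(20F)$ and that round $t$ does not stop. Then $\|w_t\|\le1/8$, so the new $x$ has norm at most $1$. The unit vector $v=w_t/\|w_t\|$ satisfies $f_{t+1}(H)v=v$ and $\|Hv\|+\mu\le2a$. By (4),
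$$\|w_{t+1}\|\ge4v^T\hat w_t\ge4\big(0.99\|w_t\|-0.02\,a/F\big)\ge2\|w_t\| .$$
Hence the loop stops by round $t^*$. Call the resulting vector $x_0$. Then $\|x_0\|\le1$ and $\|g_1(H)x_0\|\ge6/64$.

*Refinement.* In both branches, $x_k=g_k(H)x_{k-1}+e_k$ with $\|e_k\|\le\delta_k$. We have $2\le\gamma_{k+1}/\gamma_k\le8$, so $\sum_k\delta_k<0.035$ and all $\|x_k\|\le2$. Also $g_lg_k=g_k$ for $l>k$. With the convention $g_{k^*+1}=1$, the output is
$$x=g_1(H)x_0+\sum_{k=1}^{k^*}g_{k+1}(H)e_k,\qquad\|x\|\ge\frac6{64}-0.035>\frac1{20}.$$

Let $H_+=H+(a+\xi)I\succeq0$. It is at most $3\gamma_1$ on the support of $g_1$, and at most $24\gamma_k$ on the support of $g_{k+1}$. The latter bound also holds for $k=k^*$, because $\gamma_{k^*}>F$. Therefore
$$\|H_+^{1/2}x\|\le\sqrt{3\gamma_1}+\sum_k\sqrt{24\gamma_k}\,\delta_k\le(k^*+2)\sqrt{\gamma_1}.$$
Since $\gamma_1\le2(t^*+3)\xi$,
$$\frac{x^THx}{\|x\|^2}\le-a+800(k^*+2)^2(t^*+3)\xi\le-\alpha+\epsilon .$$
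The last step holds for small $c$, because $k^*,t^*=O(\log(F/\xi))$.

*Cost.* The weight remains $O(F/a)$ throughout, as the weights of the subtracted terms form a geometric series. Steps 1 and 2 cost $\tilde O(F^2/(\alpha\xi))$. Up to logarithms, a growth round, a replacement and a subtraction cost, respectively,
$$\frac{F^2}{a^2}\cdot\frac F\xi,\qquad\frac{F^2\gamma_k}{a^2\gamma_1}\cdot\frac F{\gamma_k},\qquad\frac{F^2}{\gamma_k\gamma_1}\cdot\frac Fa .$$
Each product is $\tilde O(F^3/(\alpha^2\epsilon))$. Each first factor counts the columns sampled in that call, and is $\tilde O(F^2/(\alpha\epsilon))$. ∎

### 4.4 Query Lower Bound

As in [9], we hide a sign vector in the eigenvector and use an adversary argument [21]. We place it in a small perturbation of a flat spectrum, which produces the factor $\alpha/\epsilon$.

*Proof of Theorem 4.* Put $n=\lfloor F^2/(2\alpha^2)\rfloor-1$, $\eta=1000\epsilon/\alpha$ and $\beta=\eta/\sqrt n$. Draw $z\in\{\pm1\}^n$ uniformly. Let $B\in\{\pm1\}^{(n+1)\times N}$ have row $0$ equal to all ones. Its other entries are independent, with mean $\beta z_i$ in row $i$. Take $H=tA_B$ with $t=\alpha/(1+0.499\eta)$, so that $\|H\|_F\le F$.

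*The output reveals $z$.* Let $\hat z=(0,z)/\sqrt n$. For sufficiently large $N$, with probability at least $0.99$,
$$G:=BB^T/N=I+\eta(e_0\hat z^T+\hat ze_0^T)+E,\qquad\|E\|\le2\eta^2 .$$
Then $\lambda_{\min}(H)=-t(1+\eta/2+O(\eta^2))<-\alpha$, so a correct answer is a column sum.

The column norms are known. The answer is thus $v=Hx$ for an explicit vector $x=(x_1,x_2)$, and its second block $v_2$ is proportional to $B^Tx_1$. Correctness implies $v_2\ne0$ and
$$\alpha-\epsilon\le\frac{2t\,|v_1^TBv_2|}{\sqrt N\,\|v\|^2}\le\frac{t\,\|Bv_2\|}{\sqrt N\,\|v_2\|}=t\sqrt{\frac{x_1^TG^2x_1}{x_1^TGx_1}} .$$
Scale $x_1$ to unit length with $e_0^Tx_1\ge0$. Squaring and expanding in $\eta$ gives
$$2(e_0^Tx_1)(\hat z^Tx_1)\ge0.996-O(\eta)\ge0.99 .$$
Hence $\|x_1-(e_0+\hat z)/\sqrt2\|^2\le0.02$, and the signs of $x_1$ give at least $0.96n$ of the $z_i$ correctly. For a uniformly random $i$, we can therefore guess $z_i$ with probability more than $0.6$.

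*Learning $z$ is expensive.* Purify each entry of row $i$ by a qubit $\Lambda_{z_i}|0\rangle$, where $\Lambda_\pm$ are rotations with $\|\Lambda_+-\Lambda_-\|\le2\beta$. Conjugate by these rotations, so that the initial state does not depend on $z$.

Let $z^i$ be $z$ with sign $i$ flipped, and let $\Pi_i$ project onto queries to row $i$. The query operators for $z$ and $z^i$ commute with $\Pi_i$, agree outside its range, and differ by at most $4\beta$. One query therefore changes the inner product of the corresponding states $\psi_z,\psi_{z^i}$ by at most
$$4\beta\,\|\Pi_i\psi_z\|\,\|\Pi_i\psi_{z^i}\| .$$
Since $\sum_i\Pi_i\preceq I$, the average of this over $z$ and $i$ is at most $4\beta/n$.

After $T$ queries, $\mathbb E\|\psi_z-\psi_{z^i}\|^2\le8\beta T/n$. So the probability of guessing $z_i$ is at most $\frac12+\frac12\sqrt{8\beta T/n}$. It follows that
$$T\ge\frac n{200\beta}=\Omega\Big(\frac{F^3}{\alpha^2\epsilon}\Big).\qquad∎$$

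## 5 Conclusion

For general Hessians, the NCF problem has quantum query complexity $\tilde\Theta(F^2/(\alpha\epsilon))$. For $\epsilon\le c\alpha$, asking for a column sum raises it by a factor of $F/\alpha$, up to logarithms.

The lower bounds concern general spectra. Under the separation assumption of [1], Theorem 1 gives a smaller cost, for which we have not proved a matching lower bound. We have also not optimized the logarithmic factors.

## Appendix A

**The proof of Lemma 2:**

We use two standard devices: iterating a Poincaré inequality, as in [22], and integrating by parts on the orthogonal group, as in [23].

Fix a good $D$. Write $M=M(D)$ and $\bar M=M/n$, so that $\beta\|\bar M\|\le1/100$. Expectations are over $\pi_D$ unless stated otherwise. Note that $0\le\theta_a\le2\beta$.

*The posterior.* We have $(I+\Delta)^{-1}=I-\sum_a\beta_au_au_a^T$, and $\det(I+\Delta)$ does not depend on $g$. Hence
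$$\pi_D\propto e^V,\qquad V(g)=\tfrac12\sum_a\beta_au_a^TMu_a .$$
This distribution is invariant under negating any one $u_a$ together with the last column of $g$.

Along a geodesic $ge^{tX}$ with $\|X\|_F=1$, we have $|V''|\le2\beta\|M\|\le n/50$. The Bakry–Émery criterion gives
$$\operatorname{Var}\Phi\le\frac8n\,\mathbb E\|\nabla\Phi\|^2,\tag{6}$$
where the Euclidean gradient of any smooth extension may be used. For a unit vector $v$, the mean of $v^Tu_a$ is zero. Applying (6) to $v^Tu_a$, to its square, and to $u_a^T\bar Mu_{a'}$ gives
$$\mathbb E(v^Tu_a)^2\le\frac8n,\qquad\mathbb E(v^Tu_a)^4\le\frac{320}{n^2},\qquad\operatorname{Var}(u_a^T\bar Mu_{a'})\le\frac{32\|\bar M\|^2}n .\tag{7}$$

*Part 1.* By Jensen's inequality, $f\mapsto\int fp_g$ is a contraction from $L^2(q_D)$ to $L^2(\pi_D)$. So we may assume that $f$ is real, smooth and compactly supported.

Let $\Theta=\operatorname{diag}(\theta_a)$. For any $U\in\mathbb R^{n\times K}$, let $x\sim\mathcal N(0,\Sigma)$ with $\Sigma=I+U\Theta U^T$, and put
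$$\Phi(U)=\mathbb E_xf(x),\qquad T_k=\mathbb E_x\nabla^kf(x).$$
Bessel's inequality for the Hermite expansion of $f(\Sigma^{1/2}\cdot)$, together with $\Sigma\succeq I$, gives $\|T_k\|_F^2\le k!\,\mathbb E_xf^2$.

The derivative of $\mathbb E_xf$ with respect to $\Sigma$ is $T_2/2$. Differentiating twice in $U$, we get
$$\nabla^2\Phi[X,X']=\langle T_2,X\Theta X'^T\rangle+\langle T_4,(X\Theta U^T)\otimes(X'\Theta U^T)\rangle .$$
At $U=(u_1,\dots,u_K)$ this yields
$$\|\nabla^2\Phi\|_F\le\|\Theta\|_F\|T_2\|_F+\|\Theta\|^2\|T_4\|_F=O(\sqrt K\beta)\Big(\int f^2p_g\Big)^{1/2}.$$

The function $\Phi$ is even in each $u_a$, so $\mathbb E\nabla\Phi=0$. Apply (6) to $\Phi$, and then to each coordinate of $\nabla\Phi$:
$$\operatorname{Var}\Phi\le\frac{64}{n^2}\,\mathbb E\|\nabla^2\Phi\|_F^2=O\Big(\frac{K\beta^2}{n^2}\Big)\int f^2q_D .$$

*Part 2: the posterior mean of $\Delta$.* Put $Y_a=n\,\mathbb Eu_au_a^T$, so that $\|Y_a\|\le8$ by (7). For a skew-symmetric $X$, let $\partial_X$ differentiate along $g\mapsto e^{tX}g$. Invariance of Haar measure gives $\mathbb E[\partial_X\Phi+\Phi\,\partial_XV]=0$.

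Take $X=e_ie_k^T-e_ke_i^T$ and $\Phi=u_{a,k}u_{a,l}$, and sum over $k$. The two terms are
$$\sum_k\partial_X\Phi=\mathbf 1_{i=l}-nu_{a,i}u_{a,l},$$
$$\sum_k\Phi\,\partial_XV=\beta_a(Mu_a)_iu_{a,l}-\sum_{a'}\beta_{a'}(u_a^TMu_{a'})u_{a',i}u_{a,l}.$$
In matrix form,
$$Y_a=I+\beta_a\bar MY_a-n\sum_{a'}\beta_{a'}\,\mathbb E\big[(u_a^T\bar Mu_{a'})\,u_{a'}u_a^T\big].$$

The scalar $u_a^T\bar Mu_{a'}$ has mean $\operatorname{tr}(\bar MY_a)/n$ if $a'=a$, and mean zero otherwise. Replace it by its mean. By (7) and Hölder's inequality with exponents $2,4,4$, the error in spectral norm is at most
$$nK\beta\cdot\sqrt{32/n}\,\|\bar M\|\cdot\sqrt{320}/n=O(K/\sqrt n).$$
Thus $\|Y_a-\mathcal T_{\beta_a}(Y_a)\|=O(K/\sqrt n)$, where
$$\mathcal T_z(Y)=I+z\Big(\bar MY-\frac{\operatorname{tr}(\bar MY)}nY\Big).$$

For complex $|z|\le2\beta$, the map $\mathcal T_z$ sends the ball $\|Y\|\le8$ of complex matrices into itself, with Lipschitz constant at most $17/50$. Its fixed point $Y(z)$ is a uniform limit of polynomials in $z$, and so is analytic in the disc. It depends on $D$ but not on the case $b$. By contraction,
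$$\|Y_a-Y(\beta_a)\|=O(K/\sqrt n).$$

The function $\frac z{1-z}Y(z)$ has norm at most $32\beta$ on the disc. Its $k$-th Taylor coefficient therefore has norm at most $32\beta(2\beta)^{-k}$. By (3), the values of $\sum_a\theta_aY(\beta_a)$ in the two cases differ by $O(K\beta2^{-K})=O(K\beta/n)$.

Since $\mathbb E\Delta=\frac1n\sum_a\theta_aY_a$, the posterior means in the two cases satisfy
$$\|\mathbb E^0\Delta-\mathbb E^1\Delta\|_F\le\sqrt n\,\|\mathbb E^0\Delta-\mathbb E^1\Delta\|=O(K^2\beta/n).\tag{8}$$

*Part 2: the predictive density.* Let $\varphi$ be the standard Gaussian density. In $L^2(\varphi)$, decompose
$$p_g/\varphi=1+\tfrac12(x^T\Delta x-\operatorname{tr}\Delta)+\rho_g,$$
where $\rho_g$ is orthogonal to all polynomials of degree at most two.

Take an independent $g'\sim\pi_D$ with matrix $\Delta'$, and put $\tau=\operatorname{tr}\Delta\Delta'$. The eigenvalues of $\Delta\Delta'$ are nonnegative, and $\tau\le4K\beta^2\le1/2$. A Gaussian integral gives
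$$\langle\rho_g,\rho_{g'}\rangle=\det(I-\Delta\Delta')^{-1/2}-1-\frac\tau2\le(1-\tau)^{-1/2}-1-\frac\tau2\le\tau^2 .$$
Now $\tau=\sum_{a,a'}\theta_a\theta_{a'}(u_a^Tu'_{a'})^2$. By (7) and Minkowski's inequality,
$$\|\mathbb E\rho_g\|_{L^2(\varphi)}\le(\mathbb E\tau^2)^{1/2}=O(K^2\beta^2/n).$$

For a symmetric $A$, the function $\frac12(x^TAx-\operatorname{tr}A)$ has norm $\|A\|_F/\sqrt2$ in $L^2(\varphi)$. Combining this with (8),
$$\|(q_D^0-q_D^1)/\varphi\|_{L^2(\varphi)}=O(K^2\beta/n).$$

Finally, $p_g/\varphi\ge\prod_a(1-\beta_a)^{1/2}\ge1/2$ everywhere, so $q_D^0\ge\varphi/2$. Therefore
$$\Big\|\sqrt{q_D^0}-\sqrt{q_D^1}\Big\|_{L^2}^2\le\int\frac{(q_D^0-q_D^1)^2}{q_D^0}\le2\int\frac{(q_D^0-q_D^1)^2}\varphi=O\Big(\frac{K^4\beta^2}{n^2}\Big).\qquad∎$$

## Appendix B

**The proof of Lemma 5:**

Let $\Gamma$ be the normalized $s\times s$ Hadamard matrix times a diagonal matrix of independent random signs. Denote its rows by $r_l^T$.

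Put a control qubit in the state $|+\rangle$. On one branch, prepare the uniform state with zero flag. On the other, prepare $y$ and apply $\Gamma$. Measure the control in the $\pm$ basis and everything else in the computational basis. The outcome with zero flag, sign $\pm$ and index $l$ has probability
$$\tfrac14\big(s^{-1/2}\pm r_l^Ty\big)^2 .$$
On this outcome, record $X=\pm\sqrt s\,r_l$. On a nonzero flag, record $X=0$.

Then $\mathbb E[X\mid\Gamma]=\sum_lr_lr_l^Ty=y$. For a unit vector $v$,
$$\mathbb E(v^TX)^2=\frac12+\frac s2\sum_l\mathbb E\big[(r_l^Tv)^2(r_l^Ty)^2\big]\le\frac12+\frac s2\cdot s\cdot\frac3{s^2}=2,$$
because each $\sqrt s\,r_l$ is a uniform sign vector and $\|y\|\le1$.

Let $\hat y$ be the average of $m$ repetitions with the same $\Gamma$. Given $\Gamma$, the repetitions are independent with mean $y$. Hence $\mathbb E(v^T(\hat y-y))^2\le2/m$. ∎
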